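# Semi-supervised Inference without Variances: Estimation of Means with Heavy-tailed Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-supervised estimation of a population mean when the covariates and the response may have infinite variance, but a linear approximation leaves a residual of finite variance $\tau^2$. No linear model is assumed. In fixed dimension, the least squares estimator is asymptotically normal for all such responses if and only if Hotelling's statistic for the covariates is bounded in probability. Otherwise no estimator is root-$n$ consistent for all of them.

For $p$ covariates with tail index $\alpha\in(1,2)$, and $p$ up to a small multiple of $n$, the minimax error is of order $\tau p^{(2-\alpha)/4}/\sqrt n$. We also find the rate under higher moments of the residual. It shows that root-$n$ inference can be impossible when $p$ is a power of $n$ less than one. A weighted estimator attains these rates and gives confidence intervals below the threshold. Least squares, and cross-fitting with any slope estimator, can lose a power of $p$.

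*Keywords:* confidence interval, estimation of mean, infinite variance, minimax rate, semi-supervised inference.

## 1. Introduction

Incomes, claims and revenues often have very heavy tails, and so do the auxiliary variables used to predict them. Unlabeled data should be especially useful here. If the covariates account for the large responses, then adjusting for them can improve the rate of convergence of the sample mean.

Suppose we observe $n$ independent labeled pairs $(Y_i,X_i)$ from a distribution $P$ on $\mathbb R\times\mathbb R^p$, and $m$ further independent vectors from the marginal $P_X$. The target is $\theta=\mathbb EY$. Following Zhang, Brown and Cai (2019), the setting is called *ideal* if $P_X$ is known and *ordinary* if $m<\infty$. For the ideal setting those authors proposed
$$\hat\theta_{\rm LS}=\bar Y-\hat\beta^\top(\bar X-\mu),\tag{1.1}$$
where $\mu=\mathbb EX$ and $\hat\beta$ is the least squares slope. They proved that $\sqrt n(\hat\theta_{\rm LS}-\theta)/\tau$ is asymptotically standard normal when $(Y,X)$ has second moments and $p$ is fixed, and under further conditions when $p=o(\sqrt n)$.

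Neither (1.1) nor its limit law involves the variance of $X$. Moreover, their second simulation uses up to 200 covariates with density proportional to $1/(1+|x|^3)$, which has infinite variance. This suggests a question. *If only the residual has a variance, can $\theta$ still be estimated with error $\tau/\sqrt n$, and with how many covariates?*

For fixed $p$ we give a necessary and sufficient condition on $P_X$. It shows that least squares succeeds whenever any method does.

For growing $p$ a different method is needed. Suppose the linear combinations of $X$ have tail index $\alpha\in(1,2)$, and the residual has $L^q$ norm at most $\sigma$, where $2\le q<\infty$. Put
$$\gamma=\frac1\alpha-\frac1q,\qquad \kappa=\frac{2\gamma}{1+2\gamma},\qquad \rho=\Big(\frac{p^\kappa}{n}\Big)^{1-1/q}.\tag{1.2}$$
We propose a weighted average of cross-fitted adjusted responses whose error is of order $\sigma(n^{-1/2}+\rho)$. This rate is minimax for *every* such design when $\gamma<1/2$, which always holds for $q=2$. For the multivariate $t$ design it is minimax for every $q$.

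For example, take the multivariate $t$ design with $\alpha=3/2$, and residuals with four moments.

| Model and method | Error of order $\sigma/\sqrt n$ |
|---|---|
| Linear conditional mean, least squares | attained for $p\le cn$ |
| No linearity, least squares | fails for $p\gg n^{1/3}$ |
| No linearity, cross-fitting with any slope estimator | fails for $p\gg n^{3/5}$ |
| No linearity, proposed estimator | attained for $p\lesssim n^{11/15}$ |
| No linearity, any estimator | fails for $p\gg n^{11/15}$ |

Thus dropping the linear model has a polynomial cost, although $P_X$ is known.

Much has been proved about (1.1) and its relatives under finite variance. Portier and Segers (2019) allow a growing number of control variates under a leverage condition. Zhang and Bradic (2022) remove the restriction $p=o(\sqrt n)$ by cross-fitting; their theorems are stated with more than two moments. Adjustment by general predictors is studied by Angelopoulos et al. (2023), Zrnic and Candès (2024) and Kim et al. (2024). For randomized experiments, Lei and Ding (2021) correct the bias of least squares, and Lu, Yang and Wang (2023) reach $p$ of order $n$. The latter need no moments of the covariates, but require responses with bounded variance. Under our tail assumption, that requirement forces the population slope to be zero.

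Regression under weak conditions on the design or the moments is treated by Mourtada (2022), Mourtada, Vaškevičius and Zhivotovskiy (2021) and Tajdini et al. (2026). Blanchet et al. (2023) study rare events and control variates over Sobolev classes. Giné, Götze and Mason (1997) and Griffin (2002) characterize asymptotic normality and tightness, respectively, of the univariate Student statistic. We are not aware of earlier results giving the rate (1.2) or the equivalence in Theorem 1.

Our estimator borrows the idea of weighting against the worst plausible regression error from Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). Bounded calibration weights appear in Deville and Särndal (1992). The proof that good weights exist adapts the factorization argument of Nikishin (1970) and Maurey (1974).

Section 2 presents the procedures and Section 3 the lower bounds. Section 4 treats average treatment effects. The main results are proved in Section 5 and the technical lemmas in Section 6.

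## 2. Procedures

### 2.1. A Random Design Model without Variances

Throughout, $X$ has a finite mean and is not supported on a hyperplane. Write $Z=X-\mu$, $\|W\|_q=(\mathbb E|W|^q)^{1/q}$, and $|\cdot|$ for the Euclidean norm. We assume
$$\tau^2=\inf_b{\rm Var}(Y-b^\top X)<\infty .$$
The slopes giving finite variance form an affine space, on which the variance is a strictly convex quadratic. Let $\beta$ be the minimizer and write
$$Y=\theta+\beta^\top Z+\delta.$$
The residual $\delta$ is orthogonal to every square integrable affine function of $X$. We do not assume that $\mathbb E(\delta\mid X)=0$.

For growing $p$ we use a tail condition. Let $\nu(b)=\mathbb E|b^\top Z|$, which is a norm on $\mathbb R^p$.

**Assumption 1.** There are $\alpha\in(1,2)$ and $K\ge1$ such that
$$K^{-1}t^{-\alpha}\le \mathbb P\big(|b^\top Z|>t\,\nu(b)\big)\le Kt^{-\alpha}\qquad\text{for all }b\ne0,\ t\ge1 .$$

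This holds, with $K$ free of $p$, in the following cases.

- $X$ is multivariate $t$ with $\alpha$ degrees of freedom. Every projection is then a rescaled $t_\alpha$ variable.
- The coordinates are independent with $\mathbb P(|Z_j|>t)\asymp t^{-\alpha}$ for $t\ge1$. The upper bound follows by truncation, and the lower bound by symmetrization and Lévy's inequality.
- $X$ is any nondegenerate $\alpha$-stable vector. Each projection has the law of a combination of two independent, totally skewed stable variables.

Let $\mathcal P_q(P_X,\sigma)$ be the class of distributions with marginal $P_X$ and $\|\delta\|_q\le\sigma$.

### 2.2. Least Squares in Fixed Dimension

Let $\hat\Sigma$ be the sample covariance matrix of $X_1,\dots,X_n$, with divisor $n$. Hotelling's statistic is
$$T_n^2=n(\bar X-\mu)^\top\hat\Sigma^{-1}(\bar X-\mu).$$
Let $MSE$ denote the residual mean square of the least squares fit.

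**Theorem 1 (Characterization, fixed $p$).** *Fix $P_X$, and let $\mathcal P$ consist of all $P$ with this marginal and $0<\tau<\infty$. The following are equivalent.*

*(a) $T_n=O_P(1)$.*

*(b) For every $P\in\mathcal P$, $\sqrt n(\hat\theta_{\rm LS}-\theta)/\tau\overset d\to N(0,1)$ and $MSE\overset P\to\tau^2$.*

*(c) Some sequence of estimators, which may depend on $P_X$, satisfies $\sqrt n(\hat\theta_n-\theta)=O_P(1)$ for every $P\in\mathcal P$.*

**Remark 1.** Condition (a) holds when $X$ has finite variance. It holds when $X$ is symmetric about $\mu$, by the sign change argument in the proof of Proposition 1. It also holds under Assumption 1, since Theorem 2 gives (c).

It fails for a nonnegative scalar $X$ with $\mathbb P(X>x)\sim1/(x\log^2x)$. Indeed, for $f=X1\{X>x\}$ the left side of the necessary condition (5.1) has order $1/\log x$, while the right side is $O(1/\log^2x)$.

### 2.3. A Weighted Estimator under the Ideal Semi-supervised Setting

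Split the labeled sample into two halves whose sizes differ by at most one. Let $J$ be one half and $I$ the other. Carry out Steps 1 and 2 for both choices of $J$.

*Step 1.* With $\tilde X_i=X_i-\bar X_J$, compute
$$\hat b_J\in\arg\min_b\sum_{i\in J}|Y_i-\bar Y_J-b^\top\tilde X_i|^q .$$
For $q=2$ this is least squares. Its error is controlled in the seminorm $\|b\|_J=(|J|^{-1}\sum_{i\in J}|b^\top\tilde X_i|^q)^{1/q}$. The convex set
$$\mathcal G_J=\Big\{\Gamma\succeq0:\ |J|^{-1}\sum_{i\in J}(\tilde X_i^\top\Gamma\tilde X_i)^{q/2}\le1\Big\}$$
contains $bb^\top$ whenever $\|b\|_J\le1$.

*Step 2.* For a distribution $Q$ with mean $\mu_Q$ and a function $\omega:\mathbb R^p\to[0,2]$, put
$$d=Q|\omega-1|,\qquad u=Q[\omega\,(X-\mu_Q)],\qquad V=Q[\omega^2(X-\mu_Q)(X-\mu_Q)^\top],$$
$$F_Q(\omega)=(d+1/n)^{2-2/q}+\sup_{\Gamma\in\mathcal G_J}{\rm tr}\{\Gamma(uu^\top+V/n)\}.\tag{2.1}$$
Set $F_Q(\omega)=\infty$ if $V$ does not exist. Take $Q=P_X$, and let $\omega_J$ be any measurable choice with $F_Q(\omega_J)\le2\inf F_Q$.

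*Step 3.* For $i\in I$ write $\omega_i=\omega_J(X_i)$ and $\hat b_i=\hat b_J$. Define
$$\hat\theta_{\rm W}=\frac{\sum_{i=1}^n\omega_i\{Y_i-\hat b_i^\top(X_i-\mu)\}}{\sum_{i=1}^n\omega_i},\tag{2.2}$$
with the value $\bar Y$ if the denominator vanishes.

The first term of (2.1) bounds the cost of changing the weights of the residuals. The second bounds the effect of the error in the slope. The criterion is convex in $\omega$ and does not involve $\alpha$, $K$ or $\sigma$.

**Theorem 2 (Error of $\hat\theta_{\rm W}$, growing $p$).** *Let Assumption 1 hold, and let $2\le q<\infty$ and $\eta\in(0,1)$. There are $c,C>0$, depending only on $(\alpha,K,q,\eta)$, such that for $p\le cn$, with probability at least $1-\eta$,*
$$\Big|\hat\theta_{\rm W}-\theta-\frac1n\sum_{i=1}^n\delta_i\Big|\le C\|\delta\|_q\,\rho .$$

We have $\sqrt n\rho\to0$ exactly when $p=o(n^{r})$, where
$$r=\frac{q-2}{2\kappa(q-1)}=1-\frac{(2-\alpha)q^2}{4(q-1)(q-\alpha)}<\frac{2+\alpha}4 .\tag{2.3}$$

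**Corollary 1 (Confidence interval).** *Let $P=P_n$ satisfy Assumption 1 with fixed $\alpha$ and $K$. Suppose $q>2$, $\|\delta\|_q/\tau$ is bounded and $p=o(n^r)$. Put*
$$\hat\tau^2=\frac1n\sum_{i=1}^n\omega_i^2(Y_i-\hat\theta_{\rm W}-\hat b_i^\top Z_i)^2.$$
*Then $\sqrt n(\hat\theta_{\rm W}-\theta)/\tau\overset d\to N(0,1)$ and $\hat\tau/\tau\overset P\to1$. Hence $\hat\theta_{\rm W}\pm z_{1-\eta/2}\,\hat\tau/\sqrt n$ has asymptotic coverage $1-\eta$.*

### 2.4. The Ordinary Semi-supervised Setting

When $P_X$ is unknown, let $Q$ in Step 2 be the empirical distribution of the covariates in $I$ together with the $m$ unlabeled vectors. For $i\in I$, replace $\mu$ in (2.2) by $\mu_Q$. Step 2 is now a finite-dimensional convex program. Call the result $\hat\theta_{\rm SSW}$.

**Theorem 3 (Error of $\hat\theta_{\rm SSW}$).** *Under the conditions of Theorem 2, if $m\ge np^{(\alpha+2)/(2\alpha-2)}$, then with probability at least $1-\eta$,*
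$$\Big|\hat\theta_{\rm SSW}-\theta-\frac1n\sum_{i=1}^n\delta_i\Big|\le C\big\{\|\delta\|_q\,\rho+\nu(\beta)\,m^{1/\alpha-1}\big\}.$$

**Remark 2.** The last term is the usual error of an average of $m$ copies of $\beta^\top X$. The condition on $m$ is sufficient, and we do not claim that it is necessary.

## 3. Optimality

### 3.1. Minimax Lower Bound

**Theorem 4 (Lower bound).** *Let $2\le q<\infty$. Suppose that either*

*(i) $P_X$ satisfies Assumption 1 and $\gamma<1/2$, or*

*(ii) $P_X$ is multivariate $t$ with $\alpha\in(1,2)$ degrees of freedom.*

*There is $c>0$, depending only on $(\alpha,K,q)$, such that for $p\le cn$,*
$$\inf_{\tilde\theta}\ \sup_{P\in\mathcal P_q(P_X,\sigma)}\mathbb P\big\{|\tilde\theta-\theta|\ge c\,\sigma(n^{-1/2}+\rho)\big\}\ge\frac14 .$$
*The infimum is over all estimators, which may use $P_X$.*

**Remark 3.** For $q=2$, Theorems 2 and 4 give the minimax rate $\tau p^{(2-\alpha)/4}/\sqrt n$ for every design satisfying Assumption 1. Dependence and skewness of the covariates do not affect it. For $\gamma\ge1/2$ the multivariate $t$ is least favorable, and we do not determine the rate for every other design. By (2.3), no finite number of residual moments permits root-$n$ inference for the $t$ design beyond $p=n^{(2+\alpha)/4}$.

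### 3.2. Comparison with Least Squares and Cross-fitting

For a fixed number $D$ of folds $I_1,\dots,I_D$ of nearly equal size, a cross-fitted linear adjustment has the form
$$\hat\theta_{\rm CF}=\frac1n\sum_{l=1}^D\sum_{i\in I_l}(Y_i-\hat b_l^\top Z_i).$$
Here $\hat b_l$ is an arbitrary function of the data outside $I_l$. This includes the linear estimator of Zhang and Bradic (2022) in the ideal setting.

**Proposition 1.** *Let $P_X$ be multivariate $t$ with $\alpha\in(1,2)$ degrees of freedom. There are $c,p_0>0$, depending only on $(\alpha,q,D)$, such that the following hold for $p_0\le p\le cn$.*

*(i) If $\mathbb E(\delta\mid X)=0$, then $\mathbb P(|\hat\theta_{\rm LS}-\theta|>x\tau/\sqrt n)\le4/x^2+2p/n$ for all $x>0$.*

*(ii) For some $P\in\mathcal P_q(P_X,\sigma)$, $|\hat\theta_{\rm LS}-\theta|\ge c\sigma p^{1-1/q}n^{1/q-1}$ with probability at least $1/2$.*

*(iii) For any slope estimators, some $P\in\mathcal P_q(P_X,\sigma)$ gives $|\hat\theta_{\rm CF}-\theta|\ge c\sigma p^{\gamma}n^{1/q-1}$ with probability at least $2^{-D-1}$.*

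Since $\kappa(1-1/q)<\gamma<1-1/q$, both lower bounds exceed $\sigma\rho$ by a power of $p$. Part (i) shows that the obstruction in Theorem 4 requires misspecification as well as heavy tails.

## 4. Application to Average Treatment Effect Estimation

Suppose independent treatment and control samples, of sizes $n_t$ and $n_c$, share a known covariate distribution. Estimate $\mathbb EY_t-\mathbb EY_c$ by applying (2.2) to each arm and subtracting. If both arms satisfy the conditions of Corollary 1, then the error divided by $(\hat\tau_t^2/n_t+\hat\tau_c^2/n_c)^{1/2}$ is asymptotically standard normal. Both outcomes may have infinite variance. Taking one outcome to be identically zero shows that Theorem 4 also applies, with $n=\min(n_t,n_c)$.

## 5. Proofs of the Main Results

We write $Pf$ for an expectation, $P_n$ for the average over the labeled sample, and $P_I$ for the average over an index set $I$.

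### 5.1. Proof for Fixed Dimension

**Proof of Theorem 1.** Let $\mathcal V$ be the space of affine functions of $X$, and put $\|v\|_n^2=P_nv^2$. Then
$$T_n=\sup_{v\in\mathcal V\setminus\{0\}}\sqrt n\,|P_nv-Pv|/\|v\|_n .$$
Clearly (b) implies (c).

*(a) implies (b).* Let $v_n\in\mathcal V$ be the least squares fit to $\delta_1,\dots,\delta_n$. Then
$$\hat\theta_{\rm LS}-\theta=P_n\delta-(P_n-P)v_n,\qquad \tfrac{n-p-1}{n}MSE=\|\delta\|_n^2-\|v_n\|_n^2 .$$
It suffices to show that $\|v_n\|_n\to0$ almost surely.

Put $\delta_M=\delta1\{|\delta|\le M\}$ for integers $M$. Almost surely, the averages of $|v|$, $v^2\wedge M$ and $v\delta_M$ converge uniformly on bounded subsets of $\mathcal V$. Since $P_n|v_n|\le\|v_n\|_n\le\|\delta\|_n\to\tau$, the sequence $v_n$ is bounded.

Consider a subsequence with limit $v$. Then $P(v^2\wedge M)\le\tau^2$ for all $M$, so $v\in L^2$ and $Pv\delta=0$. Along this subsequence,
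$$\limsup\|v_n\|_n^2=\limsup P_nv_n\delta\le Pv\delta_M+\tau\|\delta-\delta_M\|_2 .$$
The right side tends to zero as $M\to\infty$.

*(c) implies (a).* Let $\mathcal B=\mathcal V+L^2(P_X)$, a Banach space under
$$\|f\|_{\mathcal B}=\inf\{\|v\|_1+\|h\|_2:\ f=v+h,\ v\in\mathcal V\}.$$
Let $\mathbb P_f$ correspond to $Y=f(X)+\zeta$, with $\zeta$ an independent standard normal variable. By (c), the sets
$$\mathcal B_M=\{f:\ \mathbb P_f(\sqrt n|\hat\theta_n-Pf|>M)\le1/4\text{ for all }n\},\qquad M=1,2,\dots,$$
cover $\mathcal B$. They are closed, because $Pf$ is continuous in $f$ and, for each $n$, the law of the sample is continuous in total variation. By Baire's theorem, some $\mathcal B_M$ contains a closed ball with center $f_0$ and radius $r_0>0$.

Suppose $\|f\|_{\mathcal B}\le r_0$ and $P(f\ne0)\le1/(4n)$. The sample laws under $f_0$ and $f_0+f$ are within $1/4$ in total variation. So the two events on which $\hat\theta_n$ is within $M/\sqrt n$ of the respective means intersect, and $|Pf|\le2M/\sqrt n$. By homogeneity,
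$$|Pf|\le C\,P(f\ne0)^{1/2}\,\|f\|_{\mathcal B}\qquad(f\in\mathcal B).\tag{5.1}$$
When $P(f\ne0)>1/4$, this follows instead from $|Pf|\le\|f\|_{\mathcal B}$.

Fix $A\ge2$, and put $\phi(v)=v^2\wedge1$ and $\mathcal D_n=\{v\in\mathcal V:nP\phi(v)\le A\}$. Compactness of the unit sphere gives $P\phi(v)\ge c(\|v\|_1^2\wedge1)$. Thus for large $n$, $\mathcal D_n$ is a compact neighborhood of zero on which $\|v\|_1\le C\sqrt{A/n}$.

Choose $w_0,\dots,w_p\in\mathcal D_n$ with maximal absolute determinant. By Cramer's rule, the set $\mathcal S=\{\sum_jc_jw_j:\max_j|c_j|=2\}$ is disjoint from $\mathcal D_n$. It also meets every ray from the origin.

For a VC-subgraph class with envelope $F$,
$$\mathbb E\sup_f n|P_nf-Pf|\le C(nPF^2)^{1/2},$$
where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply this to $\{\phi(v):v\in\mathcal S\}$ with $F=C_p\sum_j\phi(w_j)$, where $C_p$ denotes constants depending only on $p$. With probability at least $1-C_p/\sqrt A$,
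$$n\|v\|_n^2\ge A/2\qquad\text{for all }v\in\mathcal S.\tag{5.2}$$

Let $E=\{\max_j|w_j|>1\}$. Then $nP(E)\le(p+1)A$ and $\|w_j1_{E^c}\|_2^2\le A/n$. Hence $n(P_n-P)(w_j1_{E^c})=O_P(1)$. Applying (5.1) to $w_j1_E=w_j-w_j1_{E^c}$ gives $n|P(w_j1_E)|\le CA$. By Cauchy–Schwarz, uniformly over $v\in\mathcal S$,
$$n|P_nv-Pv|\le O_P(1)+\{nP_n(E)\}^{1/2}\sqrt n\|v\|_n .$$
Since $nP_n(E)=O_P(1)$, the statistic $T_n$ is bounded in probability on the event (5.2). As $A$ is arbitrary, (a) follows. ∎

### 5.2. Proofs for the Weighted Estimators

From now on, constants depend only on $(\alpha,K,q)$ and on any prescribed failure probability. We write $U=O_P(a)$ if, for each $\eta$, there are such constants with $\mathbb P(|U|>Ca)\le\eta$ whenever $p\le cn$. Put $k=p^\kappa$, so that
$$k^{1/2+\gamma}=p^\gamma,\qquad\rho=(k/n)^{1-1/q}.\tag{5.3}$$
The following lemmas hold under Assumption 1 and are proved in Section 6.

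**Lemma 1.** *Let $\Gamma\succeq0$ be nonzero, $S=(Z^\top\Gamma Z)^{1/2}$ and $s=\mathbb ES$. Then $\mathbb P(S>t)\le C(s/t)^\alpha$ for $t>0$, and $\mathbb P(S>t)\ge c(s/t)^\alpha$ for $t\ge s$.*

Integrating the upper bound gives, with $C$ depending also on $j$,
$$\mathbb E[S^j;S\le t]\le Cs^\alpha t^{j-\alpha}\ \ (j>\alpha),\qquad \mathbb E[S^j;S>t]\le Cs^\alpha t^{j-\alpha}\ \ (0\le j<\alpha).\tag{5.4}$$

**Lemma 2.** *If $p\le cn$, then with probability at least $1-\eta$,*
$$\nu(b)\le C(p/n)^\gamma\|b\|_J\qquad\text{for all }b.\tag{5.5}$$

**Lemma 3.** *If (5.5) holds and $p\le cn$, there is a function $\omega^*:\mathbb R^p\to[0,2]$ such that*
$$\mathbb E|\omega^*-1|\le Ck/n,\qquad\mathbb E[\omega^*Z]=0,\qquad\sup_{\Gamma\in\mathcal G_J}\mathbb E[\omega^{*2}Z^\top\Gamma Z]\le Cn\rho^2 .$$

**Proof of Theorem 2.** By Lemmas 2 and 3, $F:=F_{P_X}(\omega_J)=O_P(\rho^2)$. Put $\Delta=\beta-\hat b_J$. The definition of $\hat b_J$ and the triangle inequality give
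$$\|\Delta\|_J\le4(P_J|\delta|^q)^{1/q}=O_P(\|\delta\|_q).$$
Conditionally on the half $J$, any $f$ satisfies
$$\mathbb E(P_If)^2\le(Pf)^2+Pf^2/|I|\le3\{(Pf)^2+Pf^2/n\}.\tag{5.6}$$

Consider $f_0=\omega_J-1$, $f_1=(\omega_J-1)\delta$ and $f_2=\omega_J\Delta^\top Z$. As $|\omega_J-1|\le1$, Hölder's inequality gives
$$(Pf_1)^2+Pf_1^2/n\le\|\delta\|_q^2\,(d^{2-2/q}+d^{1-2/q}/n)\le\|\delta\|_q^2F.\tag{5.7}$$
The same bound holds for $f_0$, with $1$ in place of $\|\delta\|_q$. The definition of $\mathcal G_J$ gives
$$(Pf_2)^2+Pf_2^2/n\le\|\Delta\|_J^2F.\tag{5.8}$$
Adding the contributions of the two halves,
$$\hat\theta_{\rm W}-\theta=\frac{P_n\delta+O_P(\|\delta\|_q\rho)}{1+O_P(\rho)}.$$
The result follows, since $P_n\delta=O_P(\|\delta\|_q)$ and $\rho\le\sqrt{p/n}$ is small. ∎

**Proof of Corollary 1.** Asymptotic normality follows from Theorem 2 and Lyapunov's theorem. Next,
$$\omega_i(Y_i-\hat\theta_{\rm W}-\hat b_i^\top Z_i)=\delta_i+f_{1,i}+f_{2,i}-\omega_i(\hat\theta_{\rm W}-\theta).$$
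By (5.7) and (5.8), the two middle terms have empirical second moments $O_P(\tau^2n\rho^2)=o_P(\tau^2)$. The last term is uniformly $o_P(\tau)$. Finally, $P_n\delta^2/\tau^2\to1$ in probability, by uniform integrability. ∎

**Proof of Theorem 3.** Let $U$ index the points of $I$ and the unlabeled points, and put $N=|U|$. The condition on $m$ implies $N\ge np^2$. Truncation at $N^{1/\alpha}\nu(b)$ and (5.4) give
$$\mathbb E|b^\top(\mu_Q-\mu)|\le C\nu(b)N^{1/\alpha-1}.\tag{5.9}$$

We first show that $\inf F_Q=O_P(\rho^2)$. Condition on $J$, and suppose (5.5) holds. Let $V^*=\mathbb E[\omega^{*2}ZZ^\top]$ and $\xi^*=(V^*)^{-1/2}\omega^*Z$, using the pseudoinverse if needed. Put
$$\omega=\omega^*1\{|\xi^*|^2\le np\},\qquad\xi=\xi^*1\{|\xi^*|^2\le np\}.$$
The discarded set has probability at most $1/n$, so $Q|\omega-1|=O_P(k/n)$. Also,
$$|\mathbb E\xi|^2\le1/n,\qquad\mathbb E\xi\xi^\top\preceq I_p,\qquad\mathbb E|\xi|^4\le np^2.$$
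It follows that $\mathbb E|Q\xi|^2\le1/n+p/N\le2/n$. Bounding the fluctuation in Frobenius norm gives $\mathbb E\|Q\xi\xi^\top\|_{\rm op}\le1+(np^2/N)^{1/2}\le2$. If we center at $\mu$ in (2.1), we therefore have $uu^\top+V/n\preceq O_P(1/n)V^*$, and the supremum is $O_P(\rho^2)$.

Centering at $\mu_Q$ at most doubles this supremum and adds $16\sup_{\Gamma\in\mathcal G_J}z^\top\Gamma z$, where $z=\mu_Q-\mu$. If $z^\top\Gamma z>0$, the vector $b=\Gamma z/(z^\top\Gamma z)^{1/2}$ satisfies $(b^\top z)^2=z^\top\Gamma z$ and $bb^\top\preceq\Gamma$. Hence $\|b\|_J\le1$.

Choose $b_1,\dots,b_p$ of maximal determinant in the unit ball of $\|\cdot\|_J$. Every vector in the ball has coefficients in $[-1,1]$ in this basis. By (5.5) and (5.9),
$$\mathbb E\sup_\Gamma(z^\top\Gamma z)^{1/2}\le\sum_j\mathbb E|b_j^\top z|\le Cp(p/n)^\gamma N^{1/\alpha-1}\le Cp^{1/2-1/q}n^{1/q-1}\le C\rho .$$
The last step uses $r\le1$ in (2.3). Thus $F_Q(\omega_J)=O_P(\rho^2)$.

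For $i\in I$,
$$Y_i-\theta-\hat b_J^\top(X_i-\mu_Q)=\delta_i+\Delta^\top(X_i-\mu_Q)+\beta^\top(\mu_Q-\mu).$$
The last term is bounded by (5.9). For the others, attach unobserved responses to the unlabeled points, and condition on $J$ and on the unordered collection of pairs in $U$. This fixes $\omega_J$ and makes $I$ a simple random sample from $U$.

Then (5.6)–(5.8) hold with $P_U$ in place of $P$, with $X-\mu_Q$ in place of $Z$, and with $(P_U|\delta|^q)^{1/q}=O_P(\|\delta\|_q)$ in place of $\|\delta\|_q$. The proof concludes as for Theorem 2. ∎

### 5.3. Proofs of the Lower Bounds

**Proof of Theorem 4.** Normal responses independent of $X$ give the bound $c\sigma/\sqrt n$. This suffices when $p$ is bounded, so assume $p\ge p_0$ for a large constant $p_0$.

We construct two priors, indexed by $j\in\{0,1\}$, and a number $\vartheta\asymp\sigma\rho$, with two properties.

- Under prior $j$, with probability at least $0.9$, both $P\in\mathcal P_q(P_X,\sigma)$ and $|\theta-j\vartheta|\le\vartheta/4$.
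- The two marginal laws of the sample are within $0.1$ in total variation.

The test $1\{\tilde\theta>\vartheta/2\}$ then errs with probability at least $0.45$ under one prior. So some $P$ in the class has $\mathbb P(|\tilde\theta-\theta|\ge\vartheta/4)\ge0.35$. We will use the fact that $N(0,I)$ and $N(z,I)$ are within $|z|/2$ in total variation.

*Case (i).* Since $\gamma<1/2$, we can fix $a$ with $1-\alpha/2<a<\alpha/q$. We choose coordinates by a variational argument of the kind used by Maronna (1976) and Lewis (1978). The function
$$\log\det\Gamma-\frac n{1-a}\mathbb E(1+Z^\top\Gamma Z)^{1-a}$$
is finite on $\Gamma\succ0$, because $2-2a<\alpha$. It tends to $-\infty$ at infinity and at the boundary, so it has a maximizer. Change coordinates linearly to make the maximizer $I_p$.

With $S=|Z|$ and $h=(1+S^2)^{a/2}$, the first order condition is
$$n\,\mathbb E[ZZ^\top/h^2]=I_p.\tag{5.10}$$
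Taking traces gives $\mathbb E\min(S^2,S^{2-2a})\asymp p/n$. By Lemma 1 and (5.4), the left side lies between $c\min(\mathbb ES,1)^\alpha$ and $C(\mathbb ES)^\alpha$. As $p/n$ is small, $(\mathbb ES)^\alpha\asymp p/n$, and
$$\mathbb P(S>t)\asymp(p/n)\,t^{-\alpha}\qquad(t\ge1).$$

For small constants $c_1,c_2$, put
$$L=(p/k)^{1/\alpha},\qquad g=c_1Lk^{-1/2}1\{S>L\},\qquad\lambda=c_2\sigma(n/p)^{1/q}.$$
Prior $j$ draws $B\sim N(0,I_p)$ once and sets
$$Y=\lambda\big[(B^\top Z+h\zeta)1\{S>1\}+jg\big],$$
where $\zeta$ is standard normal noise, drawn independently for each observation.

We check membership in the class first. Since $\mathbb P(S>L)\asymp k/n$, (5.3) gives $\mathbb Eg^q\le Cp/n$. Averaging also over $B$, and using (5.4) and $aq<\alpha$,
$$\mathbb E|Y/\lambda-B^\top Z|^q\le C\big(\mathbb E[S^q;S\le1]+\mathbb E[S^{aq};S>1]+\mathbb Eg^q\big)\le Cp/n .$$
Under Assumption 1 only one slope leaves finite variance, so $\beta=\lambda B$. For small $c_2$, we have $\|\delta\|_q\le\sigma$ with prior probability at least $0.95$.

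Next, $\theta=\lambda B^\top\mathbb E[Z;S>1]+j\vartheta$, where
$$\vartheta=\lambda\mathbb Eg\asymp\lambda\frac{\sqrt p}{n}\Big(\frac pk\Big)^{1/\alpha-1/2}\asymp\sigma\rho .$$
By Cauchy–Schwarz and (5.10),
$$|\mathbb E[Z;S>1]|^2\le\mathbb E[h^2;S>1]/n\le Cp/n^2.$$
Since $p/k\to\infty$ with $p$, a large $p_0$ gives $|\theta-j\vartheta|\le\vartheta/4$ with prior probability at least $0.95$.

It remains to compare the sample laws. Given the covariates, put
$$b_i=g_iZ_i/S_i^2,\qquad b=\sum_ib_i,\qquad e_i=\frac{g_i-b^\top Z_i}{h_i}=-\frac{(b-b_i)^\top Z_i}{h_i}.$$
The responses for $j=1$ are obtained from those for $j=0$ by shifting $B$ by $b$ and each $\zeta_i$ by $e_i$. The total variation distance is therefore at most $\frac12(\mathbb E|b|^2+\sum_i\mathbb Ee_i^2)^{1/2}$.

By independence and (5.10), $\mathbb Ee_i^2=\mathbb E|b-b_i|^2/n$. Both $\mathbb E|b|^2$ and $\mathbb E|b-b_i|^2$ are at most $n\mathbb E|b_1|^2+n^2|\mathbb Eb_1|^2$. Using Cauchy–Schwarz with (5.10) again, and $h^2\le2S^2$ on $\{S>1\}$,
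$$n\mathbb E|b_1|^2=n\mathbb E[g^2/S^2]\le Cc_1^2,\qquad n^2|\mathbb Eb_1|^2\le n\mathbb E[g^2h^2/S^4]\le Cc_1^2 .$$
Choosing $c_1$ small, and then $p_0$ large, completes this case.

*Case (ii).* After an affine change, $X=RG$, where $G\sim N(0,I_p)$ is independent of $R$ and $\mathbb P(R>t)\asymp t^{-\alpha}$ for $t\ge1$. We may reveal every $(R_i,G_i)$ to the estimator.

Put $M=A(n/p)^{1/\alpha}$ and $L=A(n/k)^{1/\alpha}$, with $A$ so large that $n\mathbb P(R>M)\le p/100$. Let
$$s=c_2\sigma(p/n)^\gamma,\qquad g=c_1\sigma(n/k)^{1/q}1\{R>L\}.$$
Prior $j$ draws $B\sim N(0,s^2I_p/p)$ and sets
$$Y=B^\top X1\{R>M\}+jg.\tag{5.11}$$
Here $\theta=j\mathbb Eg$ and $\mathbb Eg\asymp\sigma\rho$. Averaging over $B$,
$$\mathbb E|Y-B^\top X|^q\le C(s^qM^{q-\alpha}+\mathbb Eg^q)\le C(c_1^q+c_2^q)\sigma^q.$$
So the first property holds for small $c_1,c_2$.

Let $N$ count the indices with $R_i>M$, so that $\mathbb P(N>p/2)\le0.02$. All other responses are zero. On these indices, $(Y_i/R_i)$ is conditionally $N(jz,s^2W/p)$, where $z_i=g_i/R_i$ and $W=(G_i^\top G_l)$.

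Given the $R_i$, the Wishart matrix $W$ has $\mathbb EW^{-1}=I_N/(p-N-1)$ when $N\le p/2$. The squared Mahalanobis distance between the two laws thus satisfies
$$\mathbb E\big[p\,z^\top W^{-1}z/s^2;\ N\le p/2\big]\le4\mathbb E|z|^2/s^2\le C(c_1/c_2)^2k^{1+2\gamma}p^{-2\gamma}=C(c_1/c_2)^2 .$$
Taking $c_1/c_2$ small gives the second property. ∎

**Proof of Proposition 1.** Keep the representation $X=RG$. Let $H$ be the projection onto the column space of the $n\times p$ matrix with rows $Z_i^\top$, and let $\mathbf 1$ be the vector of ones. Then
$$\hat\theta_{\rm LS}=\frac{\mathbf 1^\top(I-H)\mathbf Y}{n-\mathbf 1^\top H\mathbf 1},\qquad T_n^2=\frac{n\,\mathbf 1^\top H\mathbf 1}{n-\mathbf 1^\top H\mathbf 1}.$$
Replacing each $Z_i$ by $\epsilon_iZ_i$, with $\epsilon_i=\pm1$, preserves the law of the design and changes $H_{il}$ to $\epsilon_i\epsilon_lH_{il}$. Hence $\mathbb E\mathbf 1^\top H\mathbf 1=\mathbb E\,{\rm tr}H\le p$. This uses only symmetry, so it also proves the claim about symmetric designs in Remark 1.

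(i) Averaging over the signs with $l\ne i$ turns $((I-H)\mathbf 1)_i^2$ into $1-H_{ii}$. Since $\mathbb E(\delta\mid X)=0$, it follows that $\mathbb E\{\mathbf 1^\top(I-H)\boldsymbol\delta\}^2\le n\tau^2$. The denominator is at least $n/2$ with probability at least $1-2p/n$. Apply Chebyshev's inequality.

(ii) Let $M=a(n/p)^{1/\alpha}$, $\pi=\mathbb P(R>M)\asymp p/n$ and $E=\{i:R_i>M\}$. Take $Y=y1\{R>M\}$ with $y=\sigma\pi^{-1/q}/2$. This distribution is in the class and has $\theta=y\pi$.

By Lemma 2 with $q=2$, we have $\sum_iX_iX_i^\top\succeq cp(n/p)^{2/\alpha}I_p$ with probability at least $0.95$. Also,
$$\mathbb E\sum_{i\notin E}|X_i|^2\le Ca^{2-\alpha}p^2(n/p)^{2/\alpha}.$$
For a small constant $a$, it follows that $n\pi\ge p$, and that $\sum_{i\in E}H_{ii}\ge p/2$ with probability at least $0.9$.

Under random signs, $\mathbf 1^\top H\mathbf 1_E$ has mean $\sum_{i\in E}H_{ii}$ and variance at most $2p$. Moreover ${\rm Var}|E|\le Cp$. For large $p_0$ and small $p/n$, with probability at least $1/2$,
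$$\frac{\hat\theta_{\rm LS}}y\le\frac{n\pi-p/3}{n-10p}\le\pi-\frac p{4n}.$$
The error is then at least $yp/(4n)$, as claimed.

(iii) Use the prior (5.11) with $j=0$, so that $\theta=0$. For each $B$, the sample law is invariant under changing the sign of all pairs $(Y_i,X_i)$ in a fold. Let $\hat\theta(\epsilon)$ be the estimate after applying the signs $\epsilon\in\{\pm1\}^D$. Since $\hat b_l$ does not depend on $\epsilon_l$,
$$\Theta:=2^{-D}\sum_\epsilon\epsilon_1\hat\theta(\epsilon)=\frac1n\sum_{i\in I_1}(Y_i-\bar b^\top X_i),$$
where $\bar b$ depends only on the data outside $I_1$.

Put $w=\sum_{i\in I_1}X_i1\{R_i>M\}$, and let $\mathcal L$ be the span of the $X_i$ with $i\notin I_1$ and $R_i>M$. Given all $(R_i,G_i)$ and the responses outside $I_1$, the variable $n\Theta$ is normal with variance $s^2{\rm dist}(w,\mathcal L)^2/p$.

Given $\mathcal L$ and the $R_i$, this squared distance is $\sum_{i\in I_1}R_i^21\{R_i>M\}$ times a $\chi^2_{p-\dim\mathcal L}$ variable. For large $p_0$, with probability at least $0.9$, both $\dim\mathcal L\le p/2$ and $\max_{i\in I_1}R_i\ge cn^{1/\alpha}>M$.

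Thus, with probability at least $1/2$, the distribution is in the class and $|\Theta|\ge csn^{1/\alpha-1}$. Some fixed $B$ in the class therefore gives this inequality with probability at least $1/2$. When it holds, one of the $2^D$ identically distributed variables $|\hat\theta(\epsilon)|$ is at least as large. Since $sn^{1/\alpha-1}\asymp\sigma p^\gamma n^{1/q-1}$, the claim follows. ∎

## 6. Proofs of Technical Lemmas

**Proof of Lemma 1.** Rescale so that $s=1$. Let $B\sim N(0,\Gamma)$ be independent of $Z$. Then $B^\top Z$ has the law of $S\zeta$, with $\zeta$ an independent standard normal variable. We have $\mathbb E\nu(B)=\sqrt{2/\pi}$, and $\mathbb E\nu(B)^2\le1$ by Minkowski's inequality.

Conditioning on $B$ gives $\mathbb P(S|\zeta|>t)\le Kt^{-\alpha}$, which implies the upper bound.

By the Paley–Zygmund inequality, $\mathbb P(\nu(B)\ge1/4)\ge c$. So $\mathbb P(S|\zeta|>t)\ge ct^{-\alpha}$ for $t\ge1$. The upper bound shows that
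$$\mathbb P(S|\zeta|>t,\ |\zeta|>A)\le Ct^{-\alpha}\,\mathbb E[|\zeta|^\alpha;|\zeta|>A].$$
For a large constant $A$, we obtain $\mathbb P(S>t/A)\ge ct^{-\alpha}/2$ for all $t\ge1$. ∎

**Proof of Lemma 2.** We use a smoothing argument in the spirit of Oliveira (2016) and Mourtada (2022). Form $n_1=\lfloor|J|/2\rfloor$ disjoint pairs from $J$, and let $W_l$ be the difference of the covariates in pair $l$. Assumption 1 and $\mathbb P(|b^\top Z|\le2\nu(b))\ge1/2$ give
$$\mathbb P(|b^\top W_l|>t\nu(b))\asymp t^{-\alpha}\qquad(t\ge1).$$
Let $N(b,t)=\#\{l:|b^\top W_l|>t\}$, and let $\mathbb B$ be the unit ball of $\nu$. For a constant $A$ to be chosen, define $t\ge1$ by $n_1t^{-\alpha}=Ap$.

There is $c_0>0$ such that $\mathbb EN(b,2t)\ge2c_0Ap$ whenever $1\le\nu(b)\le3$. Call such a $b$ *bad* if $N(b,2t)<c_0Ap$. By Chernoff's inequality, the expected volume of the bad set is at most $3^pe^{-c_0Ap/4}{\rm vol}(\mathbb B)$.

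For $w\in a\mathbb B$ with $a\le1$, we have $\mathbb EN(w,t)\le Ca^\alpha Ap$. Choose $a$ small and then $A$ large. By Markov's inequality, with probability at least $1-\eta$, both of the following sets have volume at most ${\rm vol}(a\mathbb B)/3$: the bad set, and the set of $w\in a\mathbb B$ with $N(w,t)>c_0Ap/2$.

On this event, for every $b$ with $\nu(b)=2$ there is $w\in a\mathbb B$ such that $b+w$ is not bad and $N(w,t)\le c_0Ap/2$. Hence
$$N(b,t)\ge N(b+w,2t)-N(w,t)\ge c_0Ap/2 .$$
Each counted pair contains an index with $|b^\top\tilde X_i|>t/2$. Therefore $\|b\|_J\ge c(p/n)^{1/q}t\ge c(n/p)^\gamma$. ∎

**Proof of Lemma 3.** Put $\varepsilon=k/n$ and $s=(p/n)^\gamma$. We first remove a small part of the population, and then restore the mean.

For $\Gamma\in\mathcal G_J$, let $S=(Z^\top\Gamma Z)^{1/2}$ and $B\sim N(0,\Gamma)$. The definition of $\mathcal G_J$ gives $\mathbb E\|B\|_J^q\le C$. By (5.5),
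$$\mathbb ES=\sqrt{\pi/2}\;\mathbb E\nu(B)\le Cs.$$
Let $\chi_\Gamma$ be the indicator of $\{S\le Cs\varepsilon^{-1/\alpha}\}$ intersected with a large ball. By Lemma 1, (5.4) and (5.3),
$$\mathbb E(1-\chi_\Gamma)\le\varepsilon,\qquad\mathbb E[\chi_\Gamma Z^\top\Gamma Z]\le Cs^2\varepsilon^{1-2/\alpha}=Cn\rho^2 .$$

Consider all $\chi:\mathbb R^p\to[0,1]$ with bounded support and $\mathbb E(1-\chi)\le\varepsilon$. The matrices $\mathbb E[\chi ZZ^\top]$ form a convex set. The set $\mathcal G_J$ is convex, and it is compact because $\|\cdot\|_J$ is a norm under (5.5). By the minimax theorem, a single such $\chi$ satisfies
$$\sup_{\Gamma\in\mathcal G_J}\mathbb E[\chi Z^\top\Gamma Z]\le Cn\rho^2 .$$

Now let
$$\mathcal C=\{\mathbb E[\chi hZ]:\ |h|\le1,\ \mathbb E|h|\le\Lambda\varepsilon\},$$
where $h$ ranges over functions of $X$. This set is convex, and it is compact by weak compactness in $L^2$. We claim that it contains $-\mathbb E[\chi Z]$ for a large constant $\Lambda$.

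Take $v=b^\top Z$ with $\nu(b)=1$. Then
$$\mathbb E[(1-\chi)|v|]\le\int_0^\infty\min(\varepsilon,Kt^{-\alpha})\,dt\le C_1\varepsilon^{1-1/\alpha}.$$
Let $t=(K/(\Lambda\varepsilon))^{1/\alpha}$, which is at least one when $p/n$ is small. The function $h={\rm sign}(v)1\{|v|>t\}$ is admissible. For large $\Lambda$,
$$\mathbb E[\chi hv]\ge K^{-1}t^{1-\alpha}-C_1\varepsilon^{1-1/\alpha}\ge C_1\varepsilon^{1-1/\alpha}\ge\mathbb E[(1-\chi)v]=-\mathbb E[\chi v].$$
So no hyperplane strictly separates $-\mathbb E[\chi Z]$ from $\mathcal C$, which proves the claim.

Choose an admissible $h$ with $\mathbb E[\chi hZ]=-\mathbb E[\chi Z]$, and put $\omega^*=\chi(1+h)$. Then $0\le\omega^*\le2$, $\mathbb E[\omega^*Z]=0$, $\mathbb E|\omega^*-1|\le(1+\Lambda)\varepsilon$ and $\omega^{*2}\le4\chi$. ∎

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.

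Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80.

Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87.

Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* 25.

Griffin, P. S. (2002). Tightness of the Student $t$-statistic. *Electron. Commun. Probab.* 7.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Kim, I., Wasserman, L., Balakrishnan, S. and Neykov, M. (2024). Semi-supervised U-statistics. arXiv:2402.18921.

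Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.

Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.

Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

Nikishin, E. M. (1970). Resonance theorems and superlinear operators. *Russian Math. Surveys* 25.

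Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56.

Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. *Ann. Statist.* 47.

Zhang, Y. and Bradic, J. (2022). High-dimensional semi-supervised learning: in search of optimal inference of the mean. *Biometrika* 109.

Zrnic, T. and Candès, E. J. (2024). Cross-prediction-powered inference. *Proc. Natl. Acad. Sci. USA* 121.
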